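# Dual Convex Programs: A Direct Proof of Huard's Theorem

Claude

*Autonomous unpublished manuscript*

This letter gives an elementary proof of P. Huard's duality theorem [1] for differentiable convex programs. The first half of the theorem, also due to Wolfe [2], passes from a primal solution and its Kuhn–Tucker multiplier to a dual solution. The difficulty lies in the second half, which recovers a primal solution from a dual one when the Hessian of the Lagrangian is invertible. Related converses were found by Dorn [3], Hanson [4] and Mangasarian [5].

The usual proofs apply a multiplier rule to the dual program, whose constraints include nonlinear equations. Huard uses the rule of Kuhn and Tucker, and Craven and Mond [6] use that of Fritz John. We instead minimize one explicit function without constraints, the augmented Lagrangian of Rockafellar [7], and read the conclusion from one chain of inequalities. Besides elementary convexity, we need only two facts: a continuous function attains its minimum on a compact set, and the derivative vanishes at an unconstrained minimum.

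## Notations

Vectors are columns, derivatives of scalar functions are rows, and $T$ denotes transposition. Vector inequalities hold componentwise, and $|p|$ is the Euclidean norm.

The vector $p^+$ has components $\max(p_i,0)$. Thus $p^+\ge p$ and $(p^+)^T(p^+-p)=0$. The function $\tfrac12|p^+|^2$ is differentiable, with derivative $(p^+)^T$.

## Dual programs

Let $f:\mathbb R^n\to\mathbb R$ and the components of $a:\mathbb R^n\to\mathbb R^m$ be convex and continuously differentiable. Put
$$g(x,v)=f(x)+v^Ta(x).$$

*Problem I* is to minimize $f(x)$ subject to
$$a(x)\le 0. \tag{1}$$

*Problem II* is to maximize $g(x,v)$ subject to
$$v\ge0,\qquad \frac{df}{dx}+v^T\frac{da}{dx}=0. \tag{2}$$

We call $(x,v)$ a *K-T pair*, and $v$ a *Kuhn–Tucker multiplier* for $x$, if (1) and (2) hold together with
$$v^Ta(x)=0. \tag{3}$$

A stationary point of a convex function is a minimum point. Hence every pair satisfying (2) also satisfies
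$$g(x,v)\le g(x',v)\qquad\text{for all }x'. \tag{4}$$

## Duality theorem

1) *If $\hat x$ solves Problem I and $\hat v$ is a Kuhn–Tucker multiplier for $\hat x$, then $(\hat x,\hat v)$ solves Problem II.*

2) *If $(\bar x,\bar v)$ solves Problem II, and the matrix*
$$H=\frac{\partial^2g}{\partial x^2}(\bar x,\bar v)$$
*exists and is invertible, then $\bar x$ solves Problem I.*

*In either case the two problems have the same optimal value.*

## Proof

**1)** This is the standard argument. If $x'$ satisfies (1) and $(x,v)$ satisfies (2), then (4) gives
$$g(x,v)\le g(x',v)\le f(x').$$
A K-T pair is feasible for both problems and has $g=f$ by (3). So every K-T pair solves both problems, with equal values.

**2)** It suffices to show that $(\bar x,\bar v)$ is a K-T pair. Write $G(x)=g(x,\bar v)$.

*(a) Growth of $G$.* By (4), $\bar x$ minimizes $G$. It is the only minimum point: if $\bar x+d$ is one too, then $dG/dx$ vanishes on the segment joining them, so $Hd=0$ and $d=0$. Thus $G-G(\bar x)$ has a positive minimum $\delta$ on the unit sphere about $\bar x$. By convexity, $G(x)\ge G(\bar x)+\delta|x-\bar x|$ outside that sphere. Hence $G(x)\to\infty$ as $|x|\to\infty$.

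*(b) The auxiliary function.* Define
$$w(x)=\bigl(\bar v+a(x)\bigr)^+,\qquad F(x)=f(x)+\tfrac12|w(x)|^2-\tfrac12|\bar v|^2 .$$
By the properties of the positive part, at every $x$ we have
$$a\le w-\bar v,\qquad w^Ta=w^T(w-\bar v). \tag{5}$$
Since $\bar v\ge0$, it follows that
$$F=f+\bar v^T(w-\bar v)+\tfrac12|w-\bar v|^2\ \ge\ f+\bar v^Ta=G.$$
So $F$ also tends to infinity, and it attains its minimum at some point $z$.

*(c) Comparison.* Write $w=w(z)$. At $z$ we have
$$0=\frac{dF}{dx}=\frac{df}{dx}+w^T\frac{da}{dx},$$
so $(z,w)$ is feasible for Problem II. By (5) and $\bar v\ge0$,
$$g(z,w)-G(z)=w^Ta(z)-\bar v^Ta(z)\ge|w-\bar v|^2 .$$
The optimality of $(\bar x,\bar v)$ and (4) now give
$$G(z)+|w-\bar v|^2\ \le\ g(z,w)\ \le\ g(\bar x,\bar v)\ \le\ G(z). \tag{6}$$
Therefore $w=\bar v$, and (5) becomes $a(z)\le0$, $\bar v^Ta(z)=0$. Thus $(z,\bar v)$ is a K-T pair. Moreover, (6) gives $G(z)=G(\bar x)$.

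By the uniqueness in (a), $z=\bar x$. ∎

## The case of partially linear functions

Huard also treats programs in which some variables enter linearly. Split the indices of $x$ into complementary sets $K$ and $\bar K$, and suppose that
$$f(x)=h(x_K)+l^Tx_{\bar K},\qquad a(x)=b(x_K)+Cx_{\bar K}-c, \tag{7}$$
where $l$, $c$ and $C$ are constant.

Condition (2) does not involve $x_{\bar K}$. If $(\bar x,\bar v)$ satisfies it, then $l^T+\bar v^TC=0$, so $G$ depends on $x_K$ alone:
$$G(x)=G_0(x_K),\qquad G_0=h+\bar v^T(b-c).$$
In particular, $H$ cannot be invertible unless $\bar K$ is empty. However, step (c) uses only the optimality of $(\bar x,\bar v)$ and the existence of a minimum point of $F$. It therefore also yields Huard's modified theorem, including the existence of the multiplier $\bar y$ of Problem II that appears there.

## The modified theorem

*Let $f$ and $a$ have the form (7), and let $(\bar x,\bar v)$ solve Problem II. Suppose that $G_0$ has an invertible Hessian at $\bar x_K$, which is no restriction when $K$ is empty. Write $A$ for the value of $da/dx$ at $\bar x$. Then there is a vector $\bar y$ such that*
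$$A\bar y-a(\bar x)\ge0,\qquad H\bar y=0,\qquad \bar v^T\bigl(A\bar y-a(\bar x)\bigr)=0. \tag{8}$$
*For every such vector, $\bar y_K=0$ and $\bar x-\bar y$ solves Problem I. The two optimal values are equal.*

Conditions (8) are conditions (9)–(11) of [1]. With the normalization $\bar x_{\bar K}=0$ used there, the solution $\bar x-\bar y$ is $(\bar x_K,-\bar y_{\bar K})$.

*Proof.* The equation $Hy=0$ is equivalent to $y_K=0$. For such a vector $y$, the pair $(\bar x-y,\bar v)$ satisfies (2), and $a(\bar x-y)=a(\bar x)-Ay$. So (8) says exactly that $\bar y_K=0$ and that $(\bar x-\bar y,\bar v)$ is a K-T pair. Only the existence of $\bar y$ remains to be proved.

By step (a), $G_0$ has bounded sublevel sets and the unique minimum point $\bar x_K$. This is trivial if $K$ is empty. If $F$ attains its minimum at $z$, step (c) shows that $(z,\bar v)$ is a K-T pair with $G_0(z_K)=G_0(\bar x_K)$. Then $z_K=\bar x_K$, and we may take $\bar y=\bar x-z$.

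To find $z$, note that $|p^+|=\min_{r\ge0}|p+r|$. Expanding the square in $F$ gives
$$F(x)=\min_{r\ge0}\ \Phi\bigl(x_K,\ Cx_{\bar K}+r,\ \bar v^Tr\bigr),\qquad
\Phi(s,q,\tau)=G_0(s)+\tau+\tfrac12|b(s)-c+q|^2 .$$
It therefore suffices to show that $\Phi$ attains its minimum on $\mathbb R^K\times Q$, where
$$Q=\{(Cu+r,\ \bar v^Tr):\ u\in\mathbb R^{\bar K},\ r\ge0\}.$$

The cone $Q$ is finitely generated, and hence closed. We recall Carathéodory's argument for this. A positive combination of dependent generators can be shortened, keeping its coefficients nonnegative, by subtracting a suitable multiple of a dependence relation. So $Q$ is a finite union of cones with independent generators, each of which is closed.

On $Q$ we have $\tau\ge0$. An upper bound on $\Phi$ thus bounds $G_0(s)$, hence $s$, and then $\tau$ and $q$. The sublevel sets of $\Phi$ in $\mathbb R^K\times Q$ are therefore compact, and the minimum is attained. ∎

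## Remarks

**1. Earlier proofs.** Huard assumes that the dual solution is regular in the sense of Kuhn and Tucker [1, note 5], and then invokes their theorem. Mangasarian's textbook treatment [8, Chapter 8] uses the implicit function theorem. The short proof of Craven and Mond [6] rests on the Fritz John theorem with both equality and inequality constraints. Another route is to prove first that $v\mapsto\min_x g(x,v)$ is differentiable, as Falk [9] does under strict convexity. This requires following the minimum point as $v$ varies.

The proof above uses none of these results. It needs second derivatives only at $\bar x$, and it does not assume that Problem I is feasible.

**2. Origin of the method.** The function $F$ and the passage from $\bar v$ to $w(z)$ make up one step of the Hestenes–Powell method of multipliers, in Rockafellar's form for inequalities [7, 10]. That theory is the closest earlier work to our argument. It contains the ascent property behind (6), and it recovers primal solutions by minimizing $F$ at an optimal multiplier. The use of penalty minimizers to produce feasible points of Problem II appears in Fiacco and McCormick [11]. What we add is the observation that a single such step proves Huard's converse, because his hypothesis guarantees that the step can be taken.

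**3. The hypotheses.** The matrix $H$ served only to show that $\bar x$ is the unique minimum point of $G$. The second half therefore holds under that assumption alone, with no second derivatives. Some assumption is needed: for $f=0$ and $a(x)=e^x$, every pair $(x,0)$ solves Problem II, while Problem I is infeasible.

In the first half, as in [1], the vector $\hat v$ is the multiplier in the Kuhn–Tucker conditions. Its existence is taken for granted there and cannot be dropped. For $f(x)=x$ and $a(x)=x^2$, Problem I has the solution $0$, but the values of Problem II are $-1/(4v)$ with $v>0$, and none is largest.

**4. Open domains.** The duality theorem is sometimes stated for functions on an open convex set. In that case, take a closed ball $B$ about $\bar x$ within the set, and let $\delta>0$ be the minimum of $G-G(\bar x)$ on its boundary. Multiplying both $f$ and $a$ by $t>0$ leaves the solutions of both problems unchanged. It multiplies $\delta$ by $t$ and $|a(\bar x)|^2$ by $t^2$, so we may suppose that $\tfrac12|a(\bar x)|^2<\delta$. Then
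$$F(\bar x)\le G(\bar x)+\tfrac12|a(\bar x)|^2<G(x)\le F(x)$$
for every $x$ on the boundary of $B$. The minimum of $F$ over $B$ is thus attained at an interior point, and step (c) applies unchanged.
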